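\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CR}{\mathsf{CR}}
\newcommand{\Mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tot}[1]{\langle #1\rangle}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\Aut}{Aut}

\title{Bounded-Round Color Refinement Is Determined\\ by Subgraphs with Sublinearly Many Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Nash-Williams showed that the deck of a graph determines the multiset of colors produced
  by two rounds of color refinement. We consider any fixed number $r$ of rounds. We prove that,
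  for a graph with $m$ edges, the multiset of colors is determined by the number of vertices and
  the counts of subgraphs with at most $m^{1-2^{-r}}(\log m)^{O(r)}$ edges. Consequently, it is
  reconstructible from the edge-deleted subgraphs for all graphs with sufficiently many edges,
  and from the vertex-deleted subgraphs for all sufficiently large $n$-vertex graphs with at most
  $n^{1+2^{-r}}$ edges. No bound on the maximum degree is needed.
  We do not settle the vertex version for denser graphs. We do prove it for all sufficiently large graphs when
  neighbors are counted modulo a fixed prime, and we show that the deck of any graph with at least
  three vertices determines the subgraph induced by each degree class.
\end{abstract}

\section{Introduction}

The \emph{deck} of a graph $G$ is the multiset of the isomorphism types of its vertex-deleted
subgraphs, which are called \emph{cards}. Deleting edges instead of vertices gives the \emph{edge deck},
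and the isomorphism types of the induced $k$-vertex subgraphs form the \emph{$k$-deck}.
The conjecture of Kelly and Ulam \cite{Kelly57,Ulam60} asserts that the deck determines any graph with at least three
vertices. Harary's conjecture \cite{Harary64} asserts the same for the edge deck of any graph with at least four edges.
Short of proving them, one asks which graph invariants these decks determine.

One of the most widely used invariants is computed by \emph{color refinement}. This procedure starts with a
constant coloring and, in each round, recolors every vertex by the multiset of the colors of its neighbors.
We write $\CR^r(G)$ for the multiset of colors after $r$ rounds, also called the $r$-th
\emph{iterated degree sequence}, and $\CR(G)$ for the outcome of all rounds (see Section~\ref{s:prel}).
Thus $\CR^1(G)$ is the degree sequence, whose reconstructibility is classical.
The second round is covered by a result from 1978.

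\begin{theorem}[{Nash-Williams \cite[Lemma 3.3]{NW78}}]\label{thm:nw}
  If $G$ has at least three vertices, then $\CR^2(G)$ is determined by the deck of~$G$.
\end{theorem}

Arvind, K\"obler, and Verbitsky \cite{AKV24} use Nash-Williams's lemma to show that connectedness can be
recognized from the invariants $\CR(G\setminus v)$ of the cards. They also draw attention to the question
whether these invariants determine $\CR(G)$; see \cite[Section 6.8]{SU97} and \cite[Section 4.1]{CMR21}.
Behind that question lies a more basic one, which is our subject: how many rounds of color refinement can be reconstructed
when the cards are known up to isomorphism? We know of no published result beyond two rounds for
graphs in general, from either the deck or the edge deck, even for graphs with linearly many edges.
Standard counting works if every ball of radius $r$ is small enough to fit on a card; see \cite{GJST21}.
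Once there are vertices of large degree, however, a single color may depend on the entire graph.

We show that every bounded number of rounds is nevertheless determined by subgraphs
that contain only a vanishing fraction of the edges. Let $\sub(F,G)$ denote the number of (not necessarily induced)
subgraphs of $G$ isomorphic to $F$. Logarithms are to base~2.

\begin{theorem}\label{thm:main}
  There is an absolute constant $c\ge1$ with the following property. Let $r\ge1$, let $G$ be a graph with $m\ge1$ edges,
  and let $H$ be a graph with the same number of vertices. If $\sub(F,G)=\sub(F,H)$ for every graph $F$ that has
  no isolated vertices and at most
  $$
  c\,m^{1-2^{-r}}(\log 4m)^{2r+6}
  $$
  edges, then $\CR^r(G)=\CR^r(H)$.
\end{theorem}

The number of rounds has to be restricted in any statement of this kind. Spinoza and West \cite{SW19} showed that the path $P_n$ and the
disjoint union $C_{\lceil n/2\rceil+1}+P_{\lfloor n/2\rfloor-1}$ have the same $\lfloor n/2\rfloor$-deck,
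while color refinement eventually distinguishes them. We now describe what Theorem~\ref{thm:main}
implies and what it leaves open.

\paragraph{Graph reconstruction.}
By Kelly's lemma \cite{Kelly57,Bondy91}, the $k$-deck determines $\sub(F,G)$ whenever $F$ has at most $k$ vertices,
and the edge deck determines $\sub(F,G)$ whenever $F$ has fewer edges than $G$. This leads to the following consequences.

\begin{corollary}\label{cor:decks}
  \hfill
  \begin{enumerate}[\bf 1.]
  \item Fix $\varepsilon>0$. If $G$ has $m$ edges and $m$ is sufficiently large, then the edge deck of $G$ determines
    $\CR^r(G)$ for all $r\le(1-\varepsilon)\log\log m$.
  \item Fix $r\ge1$. If $G$ has $n$ vertices and at most $n^{1+2^{-r}}$ edges, and $n$ is sufficiently large, then the deck of $G$
    determines $\CR^r(G)$. In fact, the $k$-deck suffices for some $k=n^{1-4^{-r}+o(1)}$.
  \item Fix $\varepsilon>0$ and $D\ge1$. If $G$ has $n$ vertices and at most $Dn$ edges, and $n$ is sufficiently large, then the deck of $G$
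    determines $\CR^r(G)$ for all $r\le(1-\varepsilon)\log\log n$.
  \end{enumerate}
\end{corollary}

Part 1 makes no assumption on the structure of $G$. Its content lies in the sparse range, since graphs with $2^{m-1}>n!$
are edge-reconstructible by M\"uller's theorem \cite{Muller77}. Part 3 covers planar graphs and every other proper minor-closed class.
For $r=1$, Groenland, Johnston, Scott, and Tan \cite{GJST21} proved more than Part 2: the degree sequence of any graph with $n\ge3$ vertices
is determined by its $k$-deck when $k\ge\sqrt{2n\ln(2n)}$. Their result and Theorem~\ref{thm:nw} are the closest predecessors of ours.

\paragraph{Consequences for GNNs.}
On graphs without attributes, the output of a message-passing graph neural network with $r$ layers is a function
of $\CR^r(G)$ \cite{Morris19}. Cotta, Morris, and Ribeiro \cite{CMR21} introduced \emph{$k$-Reconstruction Neural Networks},
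which receive the $k$-deck, and showed that with a universal aggregation function they approximate exactly the functions determined by it.
The example of Spinoza and West shows that for $k\le n/2$ this input misses distinctions made by deep GNNs.
By Part 2 of Corollary~\ref{cor:decks}, this does not happen at any fixed depth $r$ on large graphs with at most $n^{1+2^{-r}}$ edges,
even for a sublinear~$k$.

\paragraph{Isomorphism invariants of graphs.}
If the color partition of $G$ is stable after $r-1$ rounds, then $\CR^r(G)$ determines $\CR(G)$; see Section~\ref{s:prel}.
For such graphs, in each of its three ranges, Corollary~\ref{cor:decks} recovers the full invariant $\CR(G)$, and hence every property
expressible in two-variable counting logic \cite{IL90}. If color refinement also identifies $G$, it recovers $G$ itself.

We do not decide whether the deck determines $\CR(G)$ in general, nor whether it determines $\CR^3(G)$ for all dense graphs.
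Each of the two main ideas of our proof does, however, give a result without any sparsity assumption.
Let $\CR^{r,p}(G)$ be the multiset of colors after $r$ rounds of the variant of color refinement that counts neighbors modulo~$p$.

\begin{theorem}\label{thm:dense}
  Let $G$ be any graph with $n\ge3$ vertices. The deck of $G$ determines
  \begin{enumerate}[\bf 1.]
  \item the multiset $\CR^{r,p}(G)$, whenever $p$ is a prime and $2\bigl(7p(\log 2n)^2\bigr)^r<n$;
  \item for every $d$, the isomorphism type of the subgraph induced by the vertices of degree~$d$.
  \end{enumerate}
\end{theorem}

\paragraph{The method.}
Suppose that $G$ and $H$ agree on small subgraph counts. We show that they still agree, on somewhat smaller subgraphs,
after we mark the vertices having exactly $d$ neighbors in a previously marked set.
We first mark the vertices for which this number is congruent to $d$ modulo a prime $p$, which costs a factor of about $p$ in the size of the subgraphs.
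We then remove the wrongly marked vertices by listing all of them in the subgraph being counted, each with a weight that is nonzero only if it is wrongly marked.
This costs an additive constant per listed vertex. Up to logarithmic factors, a suitable prime leaves only $m/p^2$ vertices to list, so that the total cost is sublinear.
Finally, we show that polylogarithmically many marks suffice to detect any difference after a fixed number of rounds.

Counting modulo primes was used by Scott \cite{Scott97} to reconstruct sequences.
The expansion of periodic functions modulo prime powers in Lemma~\ref{lem:mod} is a known tool; see Wilson \cite{Wilson06},
and compare the modulus amplification of Beigel and Tarui \cite{BT94}. The halving argument in Lemma~\ref{lem:simple} is the standard way
to find a small witness set; see \cite{KLRS96}.

\section{Color refinement}\label{s:prel}

Graphs are finite, simple, and undirected. We write $N(x)$ for the neighborhood of a vertex $x$, and $[n]=\{1,\ldots,n\}$.
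As in \cite{AKV24}, the coloring $C^0_G$ is constant, with the same color for all graphs, and
$$
C^{r+1}_G(x)=\Mset{C^r_G(y)}_{y\in N(x)},
$$
where $\Mset{\ }$ denotes a multiset. We put $\CR^r(G)=\Mset{C^r_G(x)}_{x\in V(G)}$, and let $\CR(G)$ be the sequence of all these multisets.
By induction, the color $C^{r+1}_G(x)$ determines $C^r_G(x)$. The color of a vertex depends only on its connected component,
so we may compute colors in the disjoint union $G+H$ and omit the subscript.

Suppose that $C^{r-1}$ and $C^r$ induce the same partition of $V(G)$, and that $\CR^r(G)=\CR^r(H)$.
Then $H$ has no $C^r$-colors other than those of $G$, and so the two colorings also induce the same partition of $G+H$.
No later round refines this partition, and each of its classes has equally many vertices in $G$ and in $H$. Hence $\CR(G)=\CR(H)$, as stated in the introduction.

The modular colorings $C^{r,p}_G$ are defined like $C^r_G$, except that each multiplicity in the multiset of
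colors of the neighbors is reduced modulo $p$. In $\CR^{r,p}(G)=\Mset{C^{r,p}_G(x)}_{x\in V(G)}$ the multiplicities are \emph{not} reduced.

\section{Useful lemmas}\label{s:lemmas}

Throughout this section, $G$ and $H$ are vertex-disjoint graphs with $n\ge2$ vertices each. We put
$$
\Omega=V(G)\cup V(H)\qquad\text{and}\qquad \ell=\log 2n.
$$
For $X\subseteq\Omega$ and $w\in\Omega$, let $\deg_X(w)=|N(w)\cap X|$. For an integer $d$ and a prime $p$, define
$$
X[d]=\{w\in\Omega:\deg_X(w)=d\},\qquad
X[d]_p=\{w\in\Omega:\deg_X(w)\equiv d \pmod p\}.
$$

It is convenient to express counts of marked subgraphs by polynomials. Let $\mathcal X$ be a finite family of subsets of $\Omega$, with repetitions allowed.
We use a variable $a_{uv}=a_{vu}$ for each pair of distinct $u,v\in[n]$, and a variable $x_{X,u}$ for each $X\in\mathcal X$ and $u\in[n]$.
A \emph{labeling} of $G$ is a bijection $\pi:[n]\to V(G)$. It gives $a_{uv}$ the value 1 if $\pi(u)$ and $\pi(v)$ are adjacent,
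gives $x_{X,u}$ the value 1 if $\pi(u)\in X$, and gives all other variables the value 0.
For a polynomial $f$ in these variables, let $\tot f_G$ be the sum of its values over all $n!$ labelings of $G$.
Define $\tot f_H$ likewise. We will often use the quadratic polynomial
\begin{equation}\label{eq:y}
y_{X,u}=\sum_{v\ne u}a_{uv}\,x_{X,v},
\end{equation}
whose value at a labeling $\pi$ is $\deg_X(\pi(u))$.

\begin{definition}
  Let $k\ge1$ be a real number. The family $\mathcal X$ is \emph{$k$-balanced} if $\tot f_G=\tot f_H$ for every polynomial $f$
  in the above variables that has rational coefficients and degree at most~$k$.
\end{definition}

This property is preserved when $k$ is decreased or $\mathcal X$ is replaced by a subfamily.
An intersection of no sets is understood to be $\Omega$.

\begin{lemma}\label{lem:basic}
  \hfill
  \begin{enumerate}[\bf 1.]
  \item If $\sub(F,G)=\sub(F,H)$ for all $F$ with no isolated vertices and at most $k$ edges, then any family consisting of copies of $\Omega$ is $k$-balanced.
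  \item If $\mathcal X$ is $\ell k$-balanced and every member of $\mathcal Y$ is an intersection of at most $\ell$ members of $\mathcal X$, then $\mathcal Y$ is $k$-balanced.
  \item If $\{Y\}$ is $1$-balanced, then $|Y\cap V(G)|=|Y\cap V(H)|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \textit{1.} The variables $x_{\Omega,u}$ always equal 1, and $a_{uv}^2$ always equals $a_{uv}$. It is therefore enough to consider a product $f$ of at most $k$
  distinct variables $a_{uv}$. The pairs $uv$ form a graph $F$ without isolated vertices, and
  $\tot f_G=(n-|V(F)|)!\,|\Aut F|\,\sub(F,G)$. The same formula holds for $H$.

  \textit{2.} Replace each $x_{Y,u}$ by the corresponding product of at most $\ell$ variables $x_{X,u}$.

  \textit{3.} We have $\tot{x_{Y,1}}_G=(n-1)!\,|Y\cap V(G)|$, and likewise for $H$.
\end{proof}

The next lemma allows us to mark sets defined by congruences. It is important that the bound is linear in both $p$ and~$k$.

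\begin{lemma}\label{lem:mod}
  Let $p$ be a prime and $k\ge1$. If $\mathcal X$ is $7p\ell k$-balanced, then the family obtained by adding to $\mathcal X$ any sets
  of the form $X[d]_p$ with $X\in\mathcal X$ is $k$-balanced.
\end{lemma}

\begin{proof}
  Consider a monomial of degree at most $k$ for the enlarged family. Write it as
  $$
  f=g\cdot\prod_{i=1}^t x_{X_i[d_i]_p,\,u_i},
  $$
  where $t\le k$, all $X_i$ belong to $\mathcal X$, and $g$ is a monomial for $\mathcal X$.
  Let $I\subseteq[n]$ be the set of vertex indices occurring in $f$. Then $|I|\le2k$.

  Define $\chi:\mathbb Z^t\to\{0,1\}$ by setting $\chi(z)=1$ exactly when $z_i\equiv d_i\pmod p$ for all $i$.
  Let $S_i$ be the operator that shifts the $i$-th argument of a function by 1, and let $\Delta_i=S_i-1$.
  For nonnegative integers $z_1,\ldots,z_t$, Newton's interpolation formula gives
  \begin{equation}\label{eq:newton}
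  \chi(z)=\sum_{j_1,\ldots,j_t\ge0}\gamma_j\prod_{i=1}^t\binom{z_i}{j_i},
  \qquad\text{where}\quad \gamma_j=(\Delta_1^{j_1}\cdots\Delta_t^{j_t}\chi)(0).
  \end{equation}
  Since $p$ is prime, $\Delta_i^p=S_i^p-1+pR(S_i)$ for a polynomial $R$ with integer coefficients.
  Thus $\Delta_i^p$ takes an integer-valued function that has period $p$ in every argument to $p$ times another such function.
  It follows that $\gamma_j$ is divisible by $p^{\sum_i\lfloor j_i/p\rfloor}$.

  Put $b=\lfloor2k\log n\rfloor+1$, so that $p^b>n^{2k}$ and $b\le2k\ell$. If $\sum_ij_i\ge p(t+b)$, then
  $\sum_i\lfloor j_i/p\rfloor\ge b$, and so $p^b$ divides $\gamma_j$. Let $Q(z)$ be the polynomial obtained from \eqref{eq:newton} by dropping all such terms.
  Its degree is less than $p(t+b)$. At nonnegative integer points it takes integer values that are congruent to those of $\chi$ modulo $p^b$.
  Using \eqref{eq:y}, set
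  $$
  f'=g\cdot Q(y_{X_1,u_1},\ldots,y_{X_t,u_t}).
  $$
  This is a polynomial for $\mathcal X$ of degree at most $k+2p(k+2k\ell)\le7p\ell k$. Therefore $\tot{f'}_G=\tot{f'}_H$.

  At every labeling $\pi$, the values of $f$ and $f'$ are integers congruent modulo $p^b$. Moreover, both values depend only on the restriction of $\pi$ to $I$,
  because the value of $y_{X_i,u_i}$ depends only on $\pi(u_i)$. Summing over these restrictions, we obtain the following relations between integers:
  $$
  \frac{\tot f_G}{(n-|I|)!}\equiv\frac{\tot{f'}_G}{(n-|I|)!}=\frac{\tot{f'}_H}{(n-|I|)!}\equiv\frac{\tot f_H}{(n-|I|)!}\pmod{p^b}.
  $$
  As $f$ takes only the values 0 and 1, the first and the last of these integers lie between 0 and $n^{|I|}<p^b$. Hence they are equal.
\end{proof}

We now pass from a set that is slightly too large to the exact set $X[d]$. A polynomial that recognizes the equality $\deg_X(w)=d$
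may need large degree. But the \emph{inequality} $\deg_X(w)\ne d$ is certified by the nonvanishing of a quadratic polynomial, and we can certify all the surplus vertices at once.

\begin{lemma}\label{lem:excl}
  For $i=1,\ldots,t$, let $U_i=X_i[d_i]$ and $U_i\subseteq M_i\subseteq\Omega$. Suppose that $\sum_i|M_i\setminus U_i|\le s$.
  If the family $\{X_1,\ldots,X_t,M_1,\ldots,M_t\}$ is $(k+3s)$-balanced, then $\{U_1,\ldots,U_t\}$ is $k$-balanced.
\end{lemma}

\begin{proof}
  Define
  $$
  E_G=\{(i,w): w\in V(G)\cap(M_i\setminus U_i)\},\qquad
  \lambda_G=\prod_{(i,w)\in E_G}\bigl(\deg_{X_i}(w)-d_i\bigr),
  $$
  and define $E_H$ and $\lambda_H$ likewise. Note that $\lambda_G\ne0$. By symmetry, we may assume that $|E_H|\le|E_G|$.
  For each set $Z\subseteq[t]\times[n]$ of size $|E_G|$, consider the polynomial
  $$
  W_Z=\prod_{(i,u)\in Z}x_{M_i,u}\,(y_{X_i,u}-d_i).
  $$
  Its degree is at most $3s$. At a labeling $\pi$ of either graph, the factor indexed by $(i,u)$ is nonzero exactly when $\pi(u)\in M_i\setminus U_i$.

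  Consequently, at a labeling $\pi$ of $G$, exactly one of the polynomials $W_Z$ is nonzero. It is the one with
  $$
  Z=Z(\pi)=\{(i,u):\pi(u)\in M_i\setminus U_i\},
  $$
  and its value is $\lambda_G$. Thus $\tot{\sum_ZW_Z}_G=n!\,\lambda_G\ne0$. By assumption, the sum for $H$ is the same.
  If $|E_H|<|E_G|$, then every $W_Z$ would vanish at every labeling of $H$. Hence $|E_H|=|E_G|$.
  The description just given therefore applies to $H$ as well, and we obtain $\lambda_H=\lambda_G$. Denote this number by~$\lambda$.

  Let $f$ be a polynomial of degree at most $k$ for $\{U_1,\ldots,U_t\}$. Obtain $f_Z$ from $f$ by replacing $x_{U_i,u}$ with 0 if $(i,u)\in Z$,
  and with $x_{M_i,u}$ otherwise. At a labeling $\pi$, the polynomials $f_{Z(\pi)}$ and $f$ have the same value.
  It follows that $\sum_ZW_Zf_Z$ agrees with $\lambda f$ at every labeling of $G$ and of $H$.
  The former polynomial has degree at most $k+3s$. Therefore $\lambda\tot f_G=\lambda\tot f_H$, and we can cancel~$\lambda$.
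\end{proof}

We combine the last two lemmas by choosing a prime for which there are few surplus vertices. This is the only lemma that uses a bound on the number of edges.
The bound will later be arranged by adding isolated vertices.

\begin{lemma}\label{lem:step}
  There is an absolute constant $c_1\ge1$ with the following property. Suppose that $G$ and $H$ have at most $n/2$ edges each.
  Let $1\le k\le n$ and $1\le q\le n$. Let $X_1,\ldots,X_t\subseteq\Omega$ and $d_1,\ldots,d_t\in\{0,\ldots,n-1\}$, where $t\le q$.
  If $\{X_1,\ldots,X_t\}$ is $c_1q\ell^3\sqrt{nk}$-balanced, then $\{X_1[d_1],\ldots,X_t[d_t]\}$ is $k$-balanced.
\end{lemma}

\begin{proof}
  Put $T=\lceil\sqrt{n/k}\,\rceil$, so that $T\le n$ and $Tk\le2\sqrt{nk}$. Consider the first $\lceil2qT\ell\rceil$ primes.
  By Chebyshev's estimate, the $N$-th prime is $O(N\log N)$. Since $q,T,\ell\le n$, all the primes under consideration are $O(qT\ell^2)$.

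  Call one of these primes \emph{bad} if it divides a nonzero number $d_i-j$ with $i\le t$ and $0\le j<T$, and \emph{good} otherwise.
  A nonzero integer of absolute value less than $n$ has at most $\ell$ prime divisors. Hence at most $qT\ell$ of the primes are bad, and at least $qT\ell$ are good.

  For a good prime $p$, let $s(p)$ be the number of pairs $(i,w)$ with $w\in X_i[d_i]_p\setminus X_i[d_i]$.
  For such a pair, $p$ divides the nonzero number $d_i-\deg_{X_i}(w)$. As $p$ is good, this forces $\deg_{X_i}(w)\ge T$.
  The degrees in $G+H$ add up to at most $2n$, so at most $2n/T$ vertices have degree $T$ or more.
  Thus at most $2nq/T$ pairs $(i,w)$ are counted by any of the numbers $s(p)$, and each pair is counted for at most $\ell$ primes.
  By averaging, some good prime satisfies
  $$
  s(p)\le\frac{(2nq/T)\,\ell}{qT\ell}=\frac{2n}{T^2}\le2k.
  $$

  Fix this prime and put $M_i=X_i[d_i]_p$. By Lemma~\ref{lem:excl}, it suffices that the family of all $X_i$ and $M_i$ be $7k$-balanced.
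  By Lemma~\ref{lem:mod}, this holds if $\{X_1,\ldots,X_t\}$ is $49p\ell k$-balanced. Finally,
  $49p\ell k=O(q\ell^3Tk)=O(q\ell^3\sqrt{nk})$.
\end{proof}

The bound in Lemma~\ref{lem:step} grows with the number of sets, so we cannot afford to mark all color classes.
Our last lemma shows that a few sets in each round are enough.

\begin{definition}
  The only \emph{$0$-simple} set is $\Omega$. A set is \emph{$(j+1)$-simple} if it is an intersection of at most $\ell$ sets of the form $X[d]$,
  where $X$ is $j$-simple and $0\le d<n$.
\end{definition}

\begin{lemma}\label{lem:simple}
  \hfill
  \begin{enumerate}[\bf 1.]
  \item Every $j$-simple set is a union of color classes of $C^j$ on $\Omega$.
  \item Let $A,B\subseteq\Omega$. If some $C^j$-color has different multiplicities in $A$ and in $B$, then $|A\cap Y|\ne|B\cap Y|$ for some $j$-simple set $Y$.
  \end{enumerate}
\end{lemma}

\begin{proof}
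  We use induction on $j$. Both parts are clear for $j=0$. Assume that they hold for~$j$.

  \textit{1.} If $X$ is $j$-simple, then $\deg_X(w)$ is determined by the color $C^{j+1}(w)$. Hence the sets $X[d]$, and also their intersections, are unions of color classes of $C^{j+1}$.

  \textit{2.} To each $C^{j+1}$-color occurring on $\Omega$, assign the vector $(\deg_X(w))_X$, where $w$ is any vertex of this color and $X$ ranges over the $j$-simple sets.
  Different colors receive different vectors. Indeed, if $C^{j+1}(w)\ne C^{j+1}(w')$, then the induction hypothesis applies to the sets $N(w)$ and $N(w')$.

  Let $\Sigma$ be the set of $C^{j+1}$-colors whose multiplicities in $A$ and $B$ differ. We have $1\le|\Sigma|\le2n$.
  Start with all colors in $\Sigma$. While more than one color remains, choose a coordinate $X$ that is not constant on the remaining colors,
  choose a least frequent value $d$ among those it takes on them, and keep only the colors with this value.
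  Each step keeps at least one and at most half of the remaining colors. After at most $\ell$ steps, a single color $\sigma$ is left.

  Let $Y$ be the intersection of the sets $X[d]$ chosen in this process. It is $(j+1)$-simple, and hence a union of color classes. The only color of $\Sigma$ occurring in $Y$ is $\sigma$.
  Therefore $|A\cap Y|-|B\cap Y|$ is the difference between the multiplicities of $\sigma$ in $A$ and in $B$, which is not zero.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{s:main}

We take $c=2c_1^2$, where $c_1$ comes from Lemma~\ref{lem:step}. Let $K=c\,m^{1-2^{-r}}(\log4m)^{2r+6}$.
The assumption for the single edge $F$ shows that $H$ also has $m$ edges. If $K\ge m$, we can take for $F$ the graph $G$ without its isolated vertices
and conclude that $G\cong H$. So assume that $K<m$.

Adding or removing the same number of isolated vertices in both graphs affects neither the assumption nor the conclusion.
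Each graph has at most $2m$ non-isolated vertices, so we may assume that both have exactly $n=2m$ vertices.
We use the notation of Section~\ref{s:lemmas}; in particular, $\ell=\log4m$. For $0\le i\le r$, put
$$
k_i=c_1^2\,\ell^{2i+6}\,n^{1-2^{-i}}.
$$
Then $1\le k_0\le k_1\le\cdots\le k_r\le K<n$. For $1\le i\le r$, both $\ell^i$ and $\ell k_{i-1}$ are at most $k_i$, and hence at most $n$. Moreover,
\begin{equation}\label{eq:rec}
c_1\,\ell^i\,\ell^3\sqrt{n\,\ell k_{i-1}}\le c_1\,\ell^{i+4}\sqrt{n\,k_{i-1}}=k_i.
\end{equation}

Suppose that $\CR^r(G)\ne\CR^r(H)$. By Lemma~\ref{lem:simple}, there is an $r$-simple set $Y$ with
\begin{equation}\label{eq:Y}
|Y\cap V(G)|\ne|Y\cap V(H)|.
\end{equation}
We unfold the definition of $Y$. Let $\mathcal X_0=\{Y\}$. Given a family $\mathcal X_{i-1}$ of at most $\ell^{i-1}$ sets that are $(r-i+1)$-simple,
write each of them as an intersection of at most $\ell$ sets $X[d]$, where $X$ is $(r-i)$-simple.
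Let $\mathcal U_i$ be the family of all the sets $X[d]$ used, and let $\mathcal X_i$ be the family of the corresponding sets $X$.
Both families have at most $\ell^i$ members.

We show by downward induction on $i$ that $\mathcal X_i$ is $k_i$-balanced. The family $\mathcal X_r$ consists of copies of $\Omega$,
so it is $k_r$-balanced by Part 1 of Lemma~\ref{lem:basic}. Assume that $\mathcal X_i$ is $k_i$-balanced, where $i\ge1$.
In view of \eqref{eq:rec}, Lemma~\ref{lem:step} applies with $q=\ell^i$ and $k=\ell k_{i-1}$. It shows that $\mathcal U_i$ is $\ell k_{i-1}$-balanced.
By Part 2 of Lemma~\ref{lem:basic}, the family $\mathcal X_{i-1}$ is then $k_{i-1}$-balanced.

In particular, $\mathcal X_0=\{Y\}$ is 1-balanced. By Part 3 of Lemma~\ref{lem:basic}, this contradicts \eqref{eq:Y}. Theorem~\ref{thm:main} follows. \qed

\begin{proof}[Proof of Corollary \ref{cor:decks}]
  The cases $r=0$ and $m=0$ are trivial. Each of the decks in question determines the numbers of vertices and edges. Let $K$ be the bound in Theorem~\ref{thm:main}.
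  The graphs $F$ in that theorem have at most $K$ edges and at most $2K$ vertices. By Kelly's lemma, it remains to estimate~$K$.

  \textit{1.} If $r\le(1-\varepsilon)\log\log m$, then $m^{2^{-r}}\ge2^{(\log m)^\varepsilon}$, while $(\log4m)^{2r+6}=2^{O((\log\log m)^2)}$. Hence $K=o(m)$.

  \textit{2.} Since $(1+2^{-r})(1-2^{-r})=1-4^{-r}$, we have $2K\le n^{1-4^{-r}+o(1)}$.

  \textit{3.} The bound $K$ increases with $m$. The estimate in Part 1, with $Dn$ in place of $m$, gives $2K=o(n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:dense}}

Let $G$ and $H$ be graphs with $n\ge3$ vertices and the same deck.

\medskip
\noindent\textit{1.}
We use the notation of Section~\ref{s:lemmas}, this time without adding vertices. Define simple sets with $X[d]_p$ in place of $X[d]$.
Then Lemma~\ref{lem:simple} holds for the colorings $C^{j,p}$. To see this, prove simultaneously the following variant of its Part 2:
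if the multiplicities of some color in $A$ and $B$ are incongruent modulo $p$, then $|A\cap Y|\not\equiv|B\cap Y|\pmod p$ for some $j$-simple $Y$.
In the induction step, assign to each color the vector $(\deg_X(w)\bmod p)_X$. The variant for $j$, applied to neighborhoods, shows that different colors receive different vectors.
The halving argument is unchanged, except that for the variant $\Sigma$ consists of the colors with incongruent multiplicities.

If $\CR^{r,p}(G)\ne\CR^{r,p}(H)$, we thus obtain an $r$-simple set $Y$ satisfying \eqref{eq:Y}, and families $\mathcal X_0,\ldots,\mathcal X_r$ as in Section~\ref{s:main}.
Put $k_i=(7p\ell^2)^i$. Since $2k_r<n$, Kelly's lemma and Part 1 of Lemma~\ref{lem:basic} show that $\mathcal X_r$ is $k_r$-balanced.
If $\mathcal X_i$ is $k_i$-balanced, then $\mathcal X_{i-1}$ is $k_{i-1}$-balanced by Lemma~\ref{lem:mod} and Part 2 of Lemma~\ref{lem:basic}.
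Hence $\{Y\}$ is 1-balanced, contrary to~\eqref{eq:Y}.

\medskip
\noindent\textit{2.}
We use a product of the kind that appears in Lemma~\ref{lem:excl}, now taken over \emph{all} vertices outside a given subgraph.
This leads to spanning subgraphs, for which we need a theorem of Tutte \cite{Tutte79} (see also Kocay \cite{Kocay81} and \cite{Bondy91}):
for $n\ge3$, the deck of an $n$-vertex graph $G$ determines $\sub(X,G)$ for every disconnected $n$-vertex graph~$X$.

Fix a connected graph $F$ with $t<n$ vertices, and consider the polynomial
$$
P_G(z)=\sum_{F'}\ \prod_{w\in V(G)\setminus V(F')}(z+\deg w),
$$
where $F'$ ranges over the subgraphs of $G$ isomorphic to $F$. We claim that $P_G=P_H$.

Expand the products. A term consists of a subgraph $F'$ and a choice, for each $w\notin V(F')$, of either the factor $z$ or an arrow from $w$ to one of its neighbors.
The \emph{support} of the term is the spanning subgraph of $G$ formed by the edges of $F'$ and the edges carrying arrows.
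The sum of all terms with a given support depends only on the isomorphism type of that support.
By Tutte's theorem, the terms with disconnected support contribute equally to $P_G$ and~$P_H$.

The vertices of $F'$, together with those from which the arrows lead to $F'$, form a connected component of the support.
Hence the support is connected exactly when the arrows lead from every other vertex to $F'$.
In this case the term equals 1, and the arrows form a spanning tree, directed towards the root, of the multigraph obtained from $G$ by contracting $V(F')$ to a root.
It follows that the terms with connected support correspond bijectively to the pairs $(F',E')$ in which $E'$ is a set of $n-t$ edges of $G$
and the spanning subgraph with edge set $E(F')\cup E'$ is connected.
Without the connectedness condition, the number of pairs is $\sub(F,G)\binom{|E(G)|}{n-t}$, which the deck determines by Kelly's lemma.
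The deck also determines the number of pairs giving a disconnected spanning subgraph, again by Tutte's theorem. This proves the claim.

As $G$ and $H$ have the same degree sequence, we can divide by the product of $z+\deg w$ over all vertices $w$. We find that the rational function
$$
\sum_{F'}\ \prod_{w\in V(F')}\frac1{z+\deg w}
$$
is the same for $G$ and $H$. Multiply it by $(z+d)^t$ and let $z\to-d$. The limit is $\sub(F,G_d)$, where $G_d$ is the subgraph induced by the vertices of degree $d$.
Thus $\sub(F,G_d)=\sub(F,H_d)$ for every connected $F$ with fewer than $n$ vertices.

If $G_d=G$, then $G$ is regular and hence reconstructible \cite{Kelly57}. Otherwise $G_d$ and $H_d$ have fewer than $n$ vertices, so they contain equally many copies of every connected graph.
Among the connected graphs occurring in them, one with the largest total number of vertices and edges occurs as a component in both.
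Removing one such component from each graph and continuing by induction, we conclude that $G_d\cong H_d$. \qed

\begin{thebibliography}{99}

\bibitem{AKV24}
V.~Arvind, J.~K\"obler, and O.~Verbitsky.
On the expressibility of the reconstructional color refinement.
arXiv:2406.09351, 2024.

\bibitem{BT94}
R.~Beigel and J.~Tarui.
On ACC.
\emph{Computational Complexity}, 4:350--366, 1994.

\bibitem{Bondy91}
J.~A. Bondy.
A graph reconstructor's manual.
In \emph{Surveys in Combinatorics 1991}, pages 221--252. Cambridge University Press, 1991.

\bibitem{CMR21}
L.~Cotta, C.~Morris, and B.~Ribeiro.
Reconstruction for powerful graph representations.
In \emph{Advances in Neural Information Processing Systems 34}, pages 1713--1726, 2021.

\bibitem{GJST21}
C.~Groenland, T.~Johnston, A.~Scott, and J.~Tan.
Reconstruction from smaller cards.
arXiv:2103.13359.

\bibitem{Harary64}
F.~Harary.
On the reconstruction of a graph from a collection of subgraphs.
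In \emph{Theory of Graphs and its Applications}, pages 47--52. Academic Press, 1964.

\bibitem{IL90}
N.~Immerman and E.~Lander.
Describing graphs: A first-order approach to graph canonization.
In \emph{Complexity Theory Retrospective}, pages 59--81. Springer, 1990.

\bibitem{Kelly57}
P.~J. Kelly.
A congruence theorem for trees.
\emph{Pacific J. Math.}, 7:961--968, 1957.

\bibitem{Kocay81}
W.~L. Kocay.
On reconstructing spanning subgraphs.
\emph{Ars Combin.}, 11:301--313, 1981.

\bibitem{KLRS96}
E.~Kushilevitz, N.~Linial, Y.~Rabinovich, and M.~Saks.
Witness sets for families of binary vectors.
\emph{J. Combin. Theory Ser. A}, 73:376--380, 1996.

\bibitem{Morris19}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: Higher-order graph neural networks.
In \emph{Proc. AAAI'19}, pages 4602--4609, 2019.

\bibitem{Muller77}
V.~M\"uller.
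The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges.
\emph{J. Combin. Theory Ser. B}, 22:281--283, 1977.

\bibitem{NW78}
C.~St.~J.~A. Nash-Williams.
The reconstruction problem.
In \emph{Selected Topics in Graph Theory}, pages 205--236. Academic Press, 1978.

\bibitem{SU97}
E.~R. Scheinerman and D.~H. Ullman.
\emph{Fractional Graph Theory}.
Wiley, 1997.

\bibitem{Scott97}
A.~D. Scott.
Reconstructing sequences.
\emph{Discrete Math.}, 175:231--238, 1997.

\bibitem{SW19}
H.~Spinoza and D.~B. West.
Reconstruction from the deck of $k$-vertex induced subgraphs.
\emph{J. Graph Theory}, 90:497--522, 2019.

\bibitem{Tutte79}
W.~T. Tutte.
All the king's horses. A guide to reconstruction.
In \emph{Graph Theory and Related Topics}, pages 15--33. Academic Press, 1979.

\bibitem{Ulam60}
S.~M. Ulam.
\emph{A Collection of Mathematical Problems}.
Interscience, 1960.

\bibitem{Wilson06}
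R.~M. Wilson.
A lemma on polynomials modulo $p^m$ and applications to coding theory.
\emph{Discrete Math.}, 306:3154--3165, 2006.

\end{thebibliography}

\end{document}
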